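\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Bc}{B_{\mathrm{conn}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Connectivity in Incomplete Round Robin Tournaments with Random Strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Each of the $n$ teams in an incomplete round robin tournament meets $k$ opponents. The bandwidth of a draw is the gap between its strongest and its weakest opponent set. We study independent uniform strengths, with $k$ fixed and $n\to\infty$; all results hold with high probability. If $2k$ divides $n$, the minimum bandwidth is $n^{-k+O(1)}$, whereas the minimum over connected draws is $n^{-k/2+O(1)}$. For large $k$, every optimal draw then falls apart into isolated groups of $2k$ teams. If $2k$ does not divide $n$, no draw has bandwidth below $n^{-k/2-O(1)}$. The $O(1)$ terms are bounded by a large absolute constant, so the results are informative only for large $k$.
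\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{incomplete Round Robin} (iRR) ranks $n$ teams in a single table, although each team meets only $k$ of the others. The league phase of the UEFA Champions League is the best-known example. Its organizer has two reasonable wishes. All teams should face opponents of about the same average strength. The draw should also be connected, since one table means little if it merges subleagues that never meet.

Wessel and Spieksma \cite{WS} study both wishes. They measure unfairness by the \emph{bandwidth}, and they compute minimum-bandwidth draws for random strengths. Overall, they find these draws only slightly less connected than random ones. One part of their data points the other way. For $n=16$, $k=4$ and strengths in $\{0,\dots,100\}$, at least $90$ of the $100$ optimal draws in each class are disconnected. They leave open whether connected draws could do equally well. This raises the question of how much fairness an organizer gives up by insisting on a connected draw.

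We determine the exponent of this loss, up to an additive absolute constant. We assume independent uniform strengths, fix $k\ge3$, and let $n\to\infty$. The following statements hold with high probability.
\begin{itemize}
\item Every connected draw has bandwidth at least $n^{-k/2-O(1)}$. This is our main result. The same bound holds for all draws when $2k\nmid n$.
\item When $k\mid n$, some connected draw has bandwidth at most $n^{-k/2+O(1)}$. When $2k\mid n$, it can be chosen with diameter $O(\log n)$.
\item When $2k\mid n$, the unrestricted optimum is $n^{-k+O(1)}$. If moreover $k$ is large enough, every optimal draw is a disjoint union of copies of $K_{k,k}$.
\end{itemize}
So for large $k$ and $2k\mid n$, connectivity replaces the optimal bandwidth by roughly its square root. Table~\ref{tab:overview} collects the bounds. Our constants are too large to decide the case $k=4$ itself.

\begin{table}[h]
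\centering
\caption{Minimum bandwidth for uniform strengths, fixed $k$, and even $nk$, with high probability (Corollary~\ref{cor:main}).}\label{tab:overview}
\medskip
\begin{tabular}{l|cc}
\toprule
 & all draws & connected draws\\
\midrule
$n\equiv0 \pmod{2k}$ & $n^{-k+O(1)}$ & $n^{-k/2+O(1)}$\\
$n\equiv k \pmod{2k}$ & $n^{-k/2+O(1)}$ & $n^{-k/2+O(1)}$\\
$k\nmid n$ & $\ge n^{-k/2-O(1)}$ & $\ge n^{-k/2-O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The exponent $k/2$ is easy to guess: there are about $n^{kn/2}$ draws, and each must satisfy $n$ conditions. The difficulty is that these conditions can be highly dependent. A connected draw may impose only about $2n/k$ independent ones, and many draws have low rank. We show that, given some information about the strengths, a very fair connected draw of rank $r$ is determined by naming $kr/2+O(r)$ teams.

Section~\ref{sec:problem} fixes the model. Section~\ref{sec:upper} constructs draws with small bandwidth, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclusion} discusses implications and open cases.

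\subsection{Literature}

For the strengths $1,\dots,n$, fair draws correspond to regular distance magic graphs; see Fron\v{c}ek, Kov\'a\v{r} and Kov\'a\v{r}ov\'a \cite{FKK}. Replacing the vertices of a cycle by groups of equal total strength, as we do in Section~\ref{sec:draws}, is a standard device in that area \cite{MRS}. Batal, Cichacz and Grochowski \cite{BCG} study connected examples with labels from a group. For arbitrary strengths, deciding whether bandwidth $0$ is attainable is polynomial for $k=2$ and NP-complete for $k\ge3$ \cite{WS}. We know of no earlier asymptotic bound on the bandwidth of connected draws with random strengths.

Partitions of random numbers into a fixed number of parts with nearly equal sums have been analyzed by moment methods \cite{KKLO,BK,Pittel}. Our constructions need many parts of bounded size. We prove a statement of this kind as a tool, without optimizing it.

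Uniformly random regular graphs of fixed degree $k\ge 3$ have full rank with high probability \cite{Huang}, but we must control all regular graphs. We borrow two ideas for this. One is the pinning of random coordinates, as used by Coja-Oghlan et al.\ \cite{CEGHR} for sparse random matrices. The other is the moment bound for Sidon sets, going back to Rudin \cite{Rudin}.

\section{Problem Description}\label{sec:problem}

Let $k\ge3$ be fixed and let $nk$ be even. The $n$ teams have independent strengths $s_v$, uniform on $[-\frac12,\frac12]$. Another interval would only rescale all bandwidths. We write $s(P)=\sum_{v\in P}s_v$. We use the notions of \cite{WS}, identifying a draw with its graph.

\begin{definition}[Draw, bandwidth]
A \emph{draw} is a simple $k$-regular graph on the teams. The neighborhood $\Gamma(v)$ is the \emph{opponent set} of $v$. The \emph{bandwidth} is $\frac1k\max_{u,v}\bigl(s(\Gamma(u))-s(\Gamma(v))\bigr)$.
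\end{definition}

Let $B$ be the minimum bandwidth over all draws, and $\Bc$ the minimum over connected draws. An event holds \emph{with high probability} (whp) if its probability tends to $1$. Constants in $O(\cdot)$ are absolute, while $O_k(\cdot)$ and the word ``bounded'' allow dependence on $k$.

The \emph{row} $a_v$ of team $v$ is the incidence vector of $\Gamma(v)$. For a family of vectors $(a_v)_{v\in W}$, let $\rk(W)$ be its rank. Let $K(W)=\{\kappa\in\R^W:\sum_v\kappa_va_v=0\}$ be its space of \emph{dependencies}, and put $\nu(W)=\dim K(W)$. A \emph{circuit} is a minimal dependent set. Being equal or lying in a common circuit is an equivalence relation. Its classes are the \emph{matroid components}, and $K(W)$ is the direct sum of their dependency spaces. To \emph{contract} a subset is to consider the other vectors modulo its span.

\begin{observation}\label{obs:prob}
Fix $\rho$ linearly independent $0/1$ vectors. The probability that their inner products with $s$ differ pairwise by at most $\eps$ is at most $(2\eps)^{\rho-1}$.
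\end{observation}

Indeed, their differences form an integer matrix with a nonzero minor of order $\rho-1$, and we may condition on the strengths outside this minor.

Every draw has $\rho=\lceil n/k\rceil$ independent rows, because a basis of rows covers all teams. There are at most $n^{k\rho}/\rho!=2^{O_k(\rho)}n^{(k-1)\rho}$ choices for them. A union bound gives the following.

\begin{observation}\label{obs:trivial}
Whp $B>n^{-k}$.
\end{observation}

\section{Constructing draws with small bandwidth}\label{sec:upper}

Section~\ref{sec:groups} splits the teams into groups of nearly equal strength. Section~\ref{sec:draws} assembles draws from these groups.

\subsection{Groups of nearly equal strength}\label{sec:groups}

We first reserve a few places in each of $m$ groups for coarse adjustments. Put
\[
\sigma=8m^{-3},\qquad \Lambda=\Bigl\{\lambda\in\Z^m:\ \textstyle\sum_i\lambda_i=0,\ \|\lambda\|_\infty\le m^3\Bigr\}.
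\]

\begin{lemma}\label{lem:adjust}
There is an absolute integer $c_1$ such that, whp as $m\to\infty$, a given set of $c_1m$ teams contains $1024m$ teams with the following property. For each $\lambda\in\Lambda$, they can be split into $m$ groups of size $1024$, where group $i$ has strength $\sigma\lambda_i+O(\sigma)$.
\end{lemma}

\begin{proof}
By a theorem of M.~Hall \cite{Hall}, any $m$ elements of $\Z_m$ with sum zero are the termwise differences of two orderings of $\Z_m$. Hence a zero-sum integer vector of norm at most $m^j$ equals $u-u'+m\lambda'$. Here $u,u'$ are rearrangements of $(0,\dots,m-1)$, and $\lambda'$ is a zero-sum integer vector of norm at most $m^{j-1}$. A zero-sum integer vector of norm at most $1$ is a difference of two $0/1$ vectors with $\lfloor m/2\rfloor$ ones each. So there are eight fixed vectors with entries in $[-8,8]$ such that every $\sigma\lambda$ is a sum of rearrangements of them.

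Split each of these $8m$ entries into $32$ equal parts. This gives $M=256m$ targets in $[-\frac14,\frac14]$. It suffices to find disjoint sets of four teams that match the targets within $M^{-3}$.

Among $50M$ teams we whp find three classes of $2M$ teams with strengths in $[-\frac1{16},\frac1{16}]$. These strengths are independent and uniform in that interval. Choose $M$ teams in each class, and consider the $M^3$ sums with one term from each class. Let $f$ be the measure of the $M^{-3}$-neighborhood of these sums, minimized over all choices.

The expected number of pairs of triples whose sums differ by at most $2M^{-3}$ is $O(M^3)$. By the Markov and Cauchy--Schwarz inequalities, $f\ge2c$ with probability at least $\frac12$, for an absolute $c>0$. Changing one strength changes $f$ by at most $2/M$. So whp $f\ge c$, by the bounded differences inequality.

Now serve the targets in turn, inspecting new teams one at a time. Each new team completes an unused triple for the current target with probability at least $c$. Whp $2M/c$ new teams suffice.
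\end{proof}

\begin{lemma}\label{lem:partition}
There is an absolute integer $c_0$ such that the following holds for each fixed $t\ge c_0$. Let $o_1,\dots,o_m\in[-2,2]$ be given offsets. Whp as $m\to\infty$, uniformly in the offsets, a given set of $tm$ teams splits into groups $G_1,\dots,G_m$ of size $t$ such that the numbers $o_i+s(G_i)$ differ by at most $m^{c_0-t}$.
\end{lemma}

\begin{proof}
Take $c_0=c_1+9$, and put $h=t-c_1-1\ge8$. Apply Lemma~\ref{lem:adjust} to $c_1m$ teams. Cut $[-\frac12,\frac12]$ into $h$ equal intervals. Whp each contains at least $m$ of the other $(h+1)m$ teams; call the first $m$ of them \emph{free}. Condition on everything except the positions of the free teams within their intervals. The vector $y$ of their strengths is then uniform in a cube $Q\subset\R^{hm}$ of side $1/h$.

Deal the teams that are neither free nor selected by Lemma~\ref{lem:adjust} cyclically over the groups, in sorted order. Their totals differ by at most $1$. A tuple $\pi$ of $h$ permutations gives each group one free team from each interval. Let $b_\pi(y)$ be the resulting vector of totals, including offsets, minus its mean. Then $\|b_\pi(y)\|_\infty\le6$.

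For each $\lambda\in\Lambda$, the selected teams can contribute a centered vector $-z_\lambda$ with $\|z_\lambda-\sigma\lambda\|_\infty=O(\sigma)$. Put $\delta=24m^{4-h}$. Let $Z$ count the pairs $(\pi,\lambda)$ for which $b_\pi(y)$ and $z_\lambda$ differ by at most $\delta/2$ in each of the first $m-1$ coordinates. Such a pair gives totals that differ by at most $m\delta\le m^{c_0-t}$. So it suffices to prove $\E Z^2\le(1+o(1))(\E Z)^2$.

\emph{A volume estimate.} Let $\Phi\colon\R^{hm}\to\R^d$ be affine, and suppose each $w\in\R^d$ has a preimage of sup-norm $O(m)\|w\|_\infty$ under the linear part of $\Phi$. For $\mu\in\Z^d$, let $p_\mu$ be a point with $\|p_\mu-\sigma\mu\|_\infty=O(\sigma)$. Then
\begin{equation}\label{eq:volume}
\sum_{\mu\in\Z^d}\Pr\bigl(\|\Phi(y)-p_\mu\|_\infty\le\delta/2\bigr)=(1+o(1))(\delta/\sigma)^d .
\end{equation}
To see this, let $Q^\pm$ be concentric cubes with sides $1/h\pm O(m\sigma)$. Their volumes are $(1+o(1))\operatorname{vol}Q$. Let $f,f^\pm$ be the densities of the images under $\Phi$ of Lebesgue measure on $Q,Q^\pm$. Translating fibers shows that $f^-(w')\le f(w)\le f^+(w')$ whenever $\|w-w'\|_\infty=O(\sigma)$. Average $w$ over the cube of side $\delta$ around $p_\mu$, average $w'$ over the cube of side $\sigma$ around $\sigma\mu$, and sum over $\mu$.

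\emph{The two moments.} Apply \eqref{eq:volume} to the first $m-1$ coordinates of $b_\pi$. For $\mu$ not coming from $\Lambda$ we take $p_\mu=\sigma\mu$; these terms vanish because $\|b_\pi\|_\infty\le6$. Thus $\E Z=(1+o(1))\,m!^h(\delta/\sigma)^{m-1}$.

Two tuples $\pi,\pi'$ define a regular bipartite multigraph. Its sides are their two sets of groups, and its edges are the free teams. Let it have $c$ components. From each component omit one group of $\pi'$, with group $m$ among those omitted. Let $\Phi$ consist of the first $m-1$ coordinates of $b_\pi$ and the $m-c$ remaining coordinates of $b_{\pi'}$.

The required preimages exist. Extend $w$ to have sum zero on the side of $\pi$, use the omitted groups to balance the two sides of each component, and solve along a spanning forest. There are at most $(3m^3)^{c-1}$ choices for the omitted coordinates of $\lambda'$ other than the last. Applying \eqref{eq:volume} for each choice gives
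\[
\E Z^2/(\E Z)^2\le(1+o(1))\,\E\,q^{c-1},\qquad q=3m^3\sigma/\delta=m^{h-4}.
\]
Here $c$ is the number of orbits of the group generated by $h-1$ independent uniform permutations. So $q^c$ counts the $q$-colorings of $\{1,\dots,m\}$ that they all preserve, and
\[
\E\,q^{c}=\sum_{m_1+\dots+m_q=m}\binom{m}{m_1,\dots,m_q}^{2-h}.
\]
At most $q^{a+1}m^a$ terms have exactly $a+1$ nonzero parts. Their multinomial coefficients are at least $m!/(m-a)!\ge(m/e)^a$. Hence $\E\,q^{c-1}\le\sum_{a\ge0}(e^{h-2}/m)^a=1+o(1)$.
\end{proof}

\subsection{From groups to draws}\label{sec:draws}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_2$ such that, for each fixed $k\ge3$, whp:
\begin{enumerate}[(i)]
\item if $2k\mid n$, then $B\le n^{-k+c_2}$;
\item if $k\mid n$, then $\Bc\le n^{-k/2+c_2}$;
\item if $2k\mid n$, then some draw of diameter $O(\log n)$ meets the bound in (ii).
\end{enumerate}
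\end{theorem}

\begin{proof}
Bandwidths are at most $1$. So if $k$ is too small for Lemma~\ref{lem:partition} to apply below, arbitrary groups will do.

For (i), split the teams into groups of size $k$ by Lemma~\ref{lem:partition}. Pair the groups, and join each pair completely. For (ii) with $k$ even, use groups of size $k/2$, arrange them in a cycle, and join consecutive groups completely. For odd $k$ the number $n$ is even, so (ii) follows from (iii).

For (iii), let $n=2km$. We first split the teams into halves $X$ and $D$ of nearly equal strength. Put $t=k+c_0$ and $m'=\lfloor m/t\rfloor$. Reserve $2tm'$ teams, split the others into fixed halves $X_0,D_0$, and let $\tau=s(X_0)-s(D_0)$. Whp $|\tau|\le m'$. Apply Lemma~\ref{lem:partition} to the reserve, with $m'$ offsets $\tau/m'$ and $m'$ offsets $0$. Add the first $m'$ groups to $X_0$ and the others to $D_0$. This gives $|s(X)-s(D)|=O_k(n^{1-k})$.

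Let $F$ be a $3$-regular bipartite multigraph on two copies of $\{1,\dots,m\}$ that contains the edges $(i,i)$ and, for $i\ge2$, the edges $(i,\lfloor i/2\rfloor)$. Its diameter is $O(\log m)$. Fix in advance a pool of $(k-3)m$ teams in $D_0$, and identify the other $3m$ teams of $D$ with the edges of $F$. Apply Lemma~\ref{lem:partition} to this pool once for each side of $F$, taking the total of the three edges at a vertex as its offset. We obtain partitions $(P_i)$ and $(P'_j)$ of $D$ into $k$-sets, such that $P_i$ meets $P'_j$ for each edge $(i,j)$.

Likewise, fix a pool of $2m(\lfloor k/2\rfloor-1)$ teams in $X_0$, and let the other teams of $X$ supply the offsets. This splits $X$ into $m$ groups $X_i$ of size $\lfloor k/2\rfloor$ and $m$ groups $X'_j$ of size $\lceil k/2\rceil$.

In these three applications the offsets depend on the pool, but only through $\tau$. Condition on the reserve and on the half containing the pool. Then $\tau$ has density $O(m^{-1/2})$. Moreover $\Pr(|\tau|>\omega\sqrt m)=O_k(\omega^{-2})$. Integrating over fixed values of $\tau$ bounds the failure probability by $O_k(\omega^{-2})+\omega\cdot o(1)$. This is $o(1)$ if $\omega$ grows slowly.

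Finally, join $X_i$ completely to $P_i$, and $X'_j$ completely to $P'_j$. This is a draw of diameter $O(\log n)$. Each opponent set is a $P_i$, a $P'_j$, or an $X_i\cup X'_j$. Its strength is therefore within $n^{-k/2+O(1)}$ of $s(D)/m$.
\end{proof}

\section{The structure of draws with very small bandwidth}\label{sec:lower}

Call a draw \emph{$\gamma$-fair} if its bandwidth is at most $n^{-\gamma}$. The totals of its opponent sets then differ by at most $\eps=kn^{-\gamma}$. Unless stated otherwise, in this section
\[
\gamma=k/2+C\le k,
\]
where $C$ is a sufficiently large absolute constant. In particular, $k$ is large.

Section~\ref{sec:typical} records two properties of random strengths. Sections~\ref{sec:rank} and~\ref{sec:decomp} contain the linear algebra. Section~\ref{sec:clusters} shows that short circuits account for the rank up to a constant factor. Section~\ref{sec:count} counts the remaining draws.

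\subsection{Two properties of random strengths}\label{sec:typical}

We use the sunflower lemma \cite{ER}. For all $k$ and $p$, every large enough family of sets of size at most $k$ has $p$ members whose pairwise intersections all equal one set, the \emph{core}. Their parts outside the core are the \emph{petals}.

\begin{lemma}\label{lem:typical}
For any fixed $\gamma\ge k/2+1$, whp both of the following hold.
\begin{enumerate}[(a)]
\item In every $\gamma$-fair draw, every $\rho$-dimensional subspace of the span of at most $k^3$ rows has at least $\gamma\rho$ teams in its support.
\item Every interval of length $2\eps$ contains $s(P)$ for only $O_k(1)$ sets $P$ of size at most $k/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_v=s_v-\bar s$, where $\bar s$ is the mean strength. In a $\gamma$-fair draw, $|\langle a_v,x\rangle|\le\eps$ for all $v$. Suppose (a) fails with support $W$. Up to relabeling, there are boundedly many families of at most $k^3$ rows. So there are $\rho$ independent integer vectors supported on $W$, with bounded entries, whose inner products with $x$ are $O_k(\eps)$.

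The variables $(x_v)_{v\in W}$ have joint density at most $(1-|W|/n)^{-1}$. The probability of such a configuration is thus $O_k(n^{|W|-\gamma\rho})=o(1)$, for each of the boundedly many pairs $(|W|,\rho)$.

If (b) fails, apply the sunflower lemma to sets of equal size. The petals give $k+1$ disjoint nonempty sets of size at most $k/2$ whose totals lie within $2\eps$. This has probability $O_k(n^{(k+1)k/2-\gamma k})=o(1)$.
\end{proof}

\subsection{The rank of a connected draw}\label{sec:rank}

A union of copies of $K_{k,k}$ on $N$ teams has rank $N/k$. Connectivity essentially doubles this, even if some rows are discarded. This is the only step of the lower bound that uses connectivity.

\begin{lemma}\label{lem:rank}
Let $H$ be a connected $k$-regular graph on a set $V$ of $N$ teams. Suppose that every nonzero vector in the span of at most $k^3$ rows has more than $k/2$ nonzero entries. Then one of the following holds:
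\begin{enumerate}[(i)]
\item $\rk(G)+7|V\setminus G|/k\ge 2N/k-N/k^2$ for every $G\subseteq V$;
\item $N=2gk$ and $\rk(V)\ge4g-2$ for an integer $g\le k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a nonempty $G\subseteq V$. For each $v$ with an opponent in $G$, call $t_v=\Gamma(v)\cap G$ its \emph{trace}, and identify it with its incidence vector. By symmetry of the adjacency matrix, the traces have rank $\rk(G)$.

The polytope $\{x\ge0:\sum_vx_vt_v=\mathbf1_G\}$ contains the constant vector $1/k$. Take a vertex $x$ minimizing $\sum_vx_v$, so that $\sum_vx_v\le N/k$. The traces in its support are independent. Let $g_0$ of them have weight $1$; call these \emph{blocks}. Let $f$ be the number of the others. A team of $G$ outside the blocks lies in at least two of the others, so
\[
2g_0+f\ge2|G|/k .
\]
The \emph{defect} of a block $t_v$ is $k-|t_v|$. There are at most $N/k$ blocks, and their total defect is at most $k\sum_vx_v-|G|\le|V\setminus G|$.

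Take a chain of faces from $x$ to the whole polytope, raising the dimension by one at a time. At each stage, the traces in the support of the current face are \emph{present}. The dimension of the face equals that of their dependency space. So a step that adds $m$ traces raises the rank by $m-1$. It creates a dependency $z$ that is positive on all new traces, and every dependency is a multiple of $z$ on the new traces.

We maintain disjoint \emph{active} sets $D$. Each is a union of $g_D\le k$ blocks of total defect $\eta_D\le k/4$. Let $\hat D$ be the union of the corresponding full opponent sets, so that $\hat D\cap G=D$ and $|\hat D\setminus D|\le\eta_D$. We require:
\begin{itemize}
\item[(A1)] if a present trace $t_v$ meets $D$, then $\Gamma(v)\subseteq\hat D$;
\item[(A2)] the present traces meeting $D$ have rank $2g_D-1$, and each nonzero nonnegative vector in their span has at least $k-\eta_D$ positive entries.
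\end{itemize}
Initially, the active sets are the blocks of defect at most $k/4$.

Let $\Psi$ be the rank of the present traces plus the number of active sets. We keep $\Psi\ge2g_0+f$ up to losses, charging at most $(5\eta+1)/k$ to a block of defect $\eta$, and charging each block at most once. This pays for the blocks that are not active initially.

Consider a step whose $m$ new traces meet $c$ active sets. Let these contain $g$ blocks of total defect $\eta$. Restrict the dependency $z$ to one of these sets $D$. By (A2), the new traces cover at least $k-\eta_D$ of its teams. In particular $km\ge kc-\eta$. There are three cases.

\emph{Case 1: $m>c$.} Deactivate the $c$ sets. Then $\Psi$ does not decrease.

\emph{Case 2: $m\le c$, and $g>k$ or $\eta>k/4$.} Deactivate the $c$ sets. The loss is $c-m+1\le\eta/k+1\le(5\eta+g)/k$, which we charge to their blocks.

\emph{Case 3: $m\le c$, $g\le k$ and $\eta\le k/4$.} We replace the $c$ sets by their union. Any $c'\ge1$ of them are met by at least $c'$ new traces, since $\eta<k$. Suppose they are met by exactly $c'$. The full rows of these traces then have at most $\eta$ entries outside the $c'$ sets.

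Sum $z_va_v$ over all old and new traces meeting the $c'$ sets. This involves at most $k^3$ rows, and the sum vanishes on those sets. By (A1) it has at most $2\eta\le k/2$ nonzero entries, so it is zero. It is thus a dependency that is positive on some new traces, and so it involves all of them. Positivity also forces their opponent sets into the union of the $c'$ sets $\hat D$. Hence $c'=c$.

It follows that $m=c$, that the union satisfies (A1), and that its traces have rank $2g-1$. So $\Psi$ is unchanged. It also follows that any $c'$ of the sets, with $1\le c'<c$, are met by more than $c'$ new traces.

To finish (A2), let $y\ge0$ be a nonzero vector in the new span. Subtracting a multiple of $z$ from its coefficients gives
\[
y+\sum_{v\in F}\alpha_vt_v=\sum_Dy_D .
\]
Here $F$ is a proper subset of the new traces, $\alpha_v>0$, and $y_D$ lies in the old span belonging to $D$. All $y_D$ are nonnegative; say $j\ge1$ of them are nonzero. The traces in $F$ avoid the other $c-j$ sets, so $|F|\le j-1$. Thus $y$ has at least $jk-\eta-(j-1)k=k-\eta$ positive entries.

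At the end of the chain, all traces are present. If no active set remains, then
\[
\rk(G)\ge 2|G|/k-5|V\setminus G|/k-N/k^2,
\]
which is the inequality in (i).

Suppose an active set $D$ remains. Take $\frac1k$ times the sum of the rows meeting $D$, and subtract the rows of its blocks. The result is supported on $\hat D\setminus D$, so it is zero. Therefore each team of $\hat D$ lies in exactly one of the $g_D$ opponent sets, and all $k$ rows containing it meet $D$. So $|\hat D|=g_Dk$, and by (A1) the set $\hat D$ is closed under walks of length two.

As $H$ is connected, either $\hat D$ is one side of a bipartition, or $\hat D=V$. In the first case $N=2g_Dk$ and $\rk(V)\ge2(2g_D-1)$. In the second, the teams whose traces are blocks induce a perfect matching. Then $g_D$ is even, $N=g_Dk$ and $\rk(V)\ge2g_D-1$. Both cases give (ii).
\end{proof}

\subsection{Decomposing a family of vectors}\label{sec:decomp}

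We use a theorem of Seymour (see \cite{DOO}): if $Q$ is a largest circuit of a connected matroid, then after contracting $Q$ all circuits have fewer than $|Q|$ elements.

\begin{lemma}\label{lem:seymour}
For each integer $\ell\ge1$ and each $\delta>0$, there is an $L>\ell$ with the following property. Suppose the dependencies of at most $N$ vectors are spanned by those with support of size at most $\ell$, and no circuit has size in $(\ell,L]$. Then contracting at most $\delta N$ vectors leaves matroid components of size at most $L$.
\end{lemma}

\begin{proof}
For $\ell=1$ all components are singletons. For $\ell>1$, let $L_0$ be the value for $(\ell-1,\delta/2)$, and take $L\ge\max\{\ell(L_0+1),\,2\ell/\delta\}$. Call a circuit \emph{short} if it has size at most $\ell$.

Two intersecting short circuits form a connected matroid with at most $L$ elements, so all its circuits are short. Lying in a common short circuit is therefore transitive. As short circuits span the dependencies, any two elements of a component lie in one.

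Leave the components of size at most $L$ alone. In each larger component, contract one circuit $Q$ of size $\ell$, if there is one. This uses at most $\delta N/2$ elements.

Suppose the contracted component has a circuit $Q'$ with size in $[\ell,L_0]$. Before the contraction, join each element of $Q'$ to an element of $Q$ by a short circuit. Together with $Q$, these circuits form a connected matroid with at most $L$ elements, in which $Q$ is a largest circuit. This contradicts Seymour's theorem.

So what remains of the large components has no circuit with size in $[\ell,L_0]$. Its dependencies are then spanned by those with support of size at most $\ell-1$, and induction applies.
\end{proof}

For $v\in W$, let $h_v$ be the functional $\kappa\mapsto\kappa_v$ on $K(W)$. We call it the \emph{dual vector} of $v$. The dual vectors of $Y\subseteq W$ have rank $\nu(W)-\nu(W\setminus Y)$. Call $W$ \emph{$L$-robust} if this rank is at least $|Y|/L$ for every $Y\subseteq W$. The next observation is immediate.

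\begin{observation}\label{obs:robust}
A minimal nonempty set $W$ with $\nu(W)\ge|W|/L$ is $L$-robust, and satisfies $\nu(W)\le|W|/L+1$.
\end{observation}

\begin{lemma}\label{lem:decomp}
For each integer $\ell\ge1$ there is an $L$ such that any family of at most $N$ rational vectors can be partitioned into sets $U,E,X$ and \emph{cells} of size at most $L$, with the following properties.
\begin{enumerate}[(a)]
\item $\nu(U)+|E|+|X|\le4N/\ell$.
\item For each $j\ge1$, at most $(2L)^j(jN)^{j/2}$ subsets of $U$ of size $j$ have any given sum of dual vectors, taken with respect to $U$.
\item After contracting $U\cup E$, the spans of the cells are linearly independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_1$ come from Lemma~\ref{lem:seymour} with $\delta=1/\ell$, and put $L=\ell L_1$. Call $W$ \emph{admissible} if it is $L$-robust and $\nu(W)\le2|W|/\ell$. Let $U$ be a maximal admissible set, possibly empty.

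To prove (b), use an integer basis of $K(U)$ to regard the $h_v$ as integer vectors. Repeatedly removing a largest independent set of dual vectors partitions $U$ into sets $U_0,U_1,\dots$ with $|U_i|\le(1-1/L)^iN$. For $\theta$ uniform on the torus, put $f_i=\sum_{v\in U_i}\exp(2\pi\mathrm{i}\langle h_v,\theta\rangle)$. Independence gives $\E|f_i|^{2j}\le j!\,|U_i|^j$. Hence $f=\sum_if_i$ satisfies $\|f\|_{2j}\le2L\sqrt{jN}$. The count in (b) is at most a Fourier coefficient of $f^j$, and so at most $\|f\|_{2j}^j$.

Now contract $U$, and write $\nu'$ for $\nu$ in the remaining family. For sets $W$ disjoint from $U$,
\[
\nu(U\cup W)=\nu(U)+\nu'(W),\qquad \nu((U\cup W)\setminus Y)\le\nu(U\setminus Y)+\nu'(W\setminus Y).
\]
By maximality of $U$, the remaining family has no nonempty admissible set. In particular, it has no circuit with size in $(\ell,L]$.

Let $K$ be its dependency space, and let $K_0$ be spanned by the dependencies with support of size at most $\ell$. The matroids with dependency spaces $K_0$ and $K$ have the same circuits up to size $L$. Let $J$ be a basis of the first, so that $\dim K-\dim K_0=\nu'(J)$. Every dependent subset of $J$ has more than $L$ elements. If $\nu'(J)>N/L$, Observation~\ref{obs:robust} would give a nonempty admissible subset of $J$. So $K_0$ has codimension at most $N/L$ in $K$.

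Apply Lemma~\ref{lem:seymour} to the matroid of $K_0$, and let $E$ be the contracted set. Dropping the coordinates in $E$ turns $K_0\subseteq K$ into spaces $K_0'\subseteq K'$, still with codimension at most $N/L$. The space $K_0'$ is a direct sum over components of size at most $L_1$.

Go through these components in order. Discard a component $Z$ if its span meets the span of the earlier kept ones nontrivially, modulo $U\cup E$. Each discard yields a vector of $K'$, supported on $Z$ and earlier components, whose restriction to $Z$ is not in $K'$. These vectors are independent modulo $K'_0$, as one sees from the last component involved in a combination. So the discarded components form a set $X$ of size at most $L_1N/L=N/\ell$. The kept components are the cells.
\end{proof}

\subsection{Clusters of teams}\label{sec:clusters}

We count objects by describing them. On a ground set of size $N$, a \emph{name} is a choice among $N$ options, and a choice among $N^\alpha$ options counts as $\alpha$ names. We allow $O_k(N)$ further choices among boundedly many options, and call these \emph{free}. So at most $2^{O_k(N)}N^\alpha$ objects can be described with $\alpha$ names. We also use
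\begin{equation}\label{eq:embed}
\binom np N^{\alpha}\le e^p n^{\alpha}\qquad\text{whenever } N\le p\le\min\{\alpha,n\}.
\end{equation}

\begin{lemma}\label{lem:clusters}
Whp, every component of every $\gamma$-fair draw can be partitioned into \emph{clusters} of size at most $k^{2k}$ whose ranks sum to at most $400r$, where $r$ is the rank of the component.
\end{lemma}

\begin{proof}
Assume Lemma~\ref{lem:typical}(a). A circuit of $m\le2k$ rows covers each team in its support at least twice. So $\gamma(m-1)\le km/2$, which gives $m\le k$. As in Lemma~\ref{lem:seymour}, being equal or lying in a common circuit of size at most $k$ is then an equivalence relation. Its classes are the clusters. Two teams of a cluster are joined by a walk of length $2k$, which gives the size bound.

Let $Y_0$ consist of one basis from each cluster. It contains no circuit of size at most $2k$. Suppose $|Y_0|>400r$. We extract from it a configuration that whp does not exist.

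\emph{Thinning.} Pick each team of $Y_0$ with probability $1/100$. Then discard those having an opponent with more than $k/12$ picked opponents. As $k$ is large, the Chernoff bound shows that a picked team survives with probability at least $\frac12$. So in some outcome more than $2r$ teams survive. By Observation~\ref{obs:robust}, the survivors contain a dependent $k$-robust set $W$ of size $M>2k$ with $\nu(W)\le M/k+1$.

Call the nonempty sets $\Gamma(u)\cap W$ \emph{columns}. There are at most $kM$ of them, each of size at most $k/12$. The dual vectors of each column, taken with respect to $W$, sum to zero.

\emph{Pinning.} Run $8k^3$ rounds. In each round, delete every remaining team of $W$ with probability $\delta=1/(64k^4)$. The current dual vectors are the original ones modulo the span of the deleted ones. Call a circuit of current dual vectors \emph{stable} if it is still a circuit after one more round with probability at least $\frac12$.

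Each team lies in boundedly many stable circuits of size at most $k$. Otherwise these contain a large sunflower with nonempty core. With probability above $\frac12$ a whole petal is deleted in the next round. The core then becomes dependent, and no member of the sunflower remains a circuit.

Call a column \emph{bad} if it contains an unstable circuit. The space of linear relations among the dual vectors of a column grows at most $k$ times. So a column is bad before at most $2k$ rounds in expectation. Hence, before some round, the expected total size of the bad columns is at most $M/4$. The expected number of deleted teams is at most $M/(8k)$. Fix an outcome in which these quantities are at most $M$ and $M/(2k)$.

Let $U$ be the set of teams whose current dual vector is nonzero. Robustness gives $|U|\ge M/2>k$. The current dual vectors are those of $U$, and $\nu(U)\le3|U|/k$. From now on, restrict the columns to $U$. No column has size one, so the rows of $U$ cover $p\le k|U|/2$ teams. By regularity $p\ge|U|$.

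\emph{Describing the rows of $U$.} Partition $U$ into $q$ classes by the relation $h_v=\pm h_w$. Fix signs $\xi_v$ such that $\xi_vh_v$ is constant on each class. For a class $Q$, put $b_Q=\sum_{v\in Q}\xi_va_v$. The dependencies of $U$ correspond exactly to those of the $q$ vectors $b_Q$, and these are determined by at most $q$ coordinates.

We describe the classes with $|U|$ names, those $q$ columns with $qk/12$ names, and the bad columns with $M$ names. The signs are free. This determines $K(U)$, and so the stable circuits.

Split each column that is not bad into the matroid components of its dual vectors; call these \emph{pieces}. A piece has sum zero and at least two elements. It is a connected union of stable circuits, so one name describes it.

A piece of size two consists of two teams of one class with opposite signs, and contributes nothing to $b_Q$. If $|Q|\le k$, then $b_Q\ne0$ by the choice of $Y_0$, so $b_Q$ has more than $k/2$ nonzero entries. At least $q-M/k$ classes are this small. Hence the pieces of size at least three have total size at least $(q-M/k)k/2-M$. The number of pieces is therefore at most
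\[
\frac{k|U|}2-\frac16\Bigl(\frac{qk}2-\frac{3M}2\Bigr).
\]
Altogether, $(k/2+4)|U|$ names describe the $|U|\times p$ matrix.

We have $\rk(U)-1\ge(1-4/k)|U|$ and $\gamma\le k$. By \eqref{eq:embed} and Observation~\ref{obs:prob}, the probability of such a configuration with $|U|=j$ is at most $2^{O_k(j)}n^{(8-C)j}$. The sum over $j$ is $o(1)$.
\end{proof}

\subsection{Counting the remaining draws}\label{sec:count}

Let $V$ be a set of $N$ teams, let $H$ be a $k$-regular graph on $V$ with adjacency matrix $A$, and let $s\in\R^V$. Call $(H,s)$ \emph{critical} if:
\begin{itemize}
\item the entries of $As$ differ by at most $\eps$;
\item $s$ satisfies Lemma~\ref{lem:typical}(b);
\item $H$ satisfies Lemma~\ref{lem:rank}(i) and has a partition as in Lemma~\ref{lem:clusters}.
\end{itemize}
Write $e(P,Q)$ for the number of ordered adjacent pairs in $P\times Q$.

\begin{lemma}\label{lem:count}
One can assign a basis $S(H)\subseteq V$ of the rows to each graph $H$ that occurs in a critical pair, such that the following holds. Fix $S$, with $|S|=r$, and fix the two vectors $(As)|_S$ and $s|_{V\setminus S}$. Then at most $2^{O_k(N)}N^{kr/2+O(r)}$ critical pairs have $S(H)=S$ and these two vectors.
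\end{lemma}

\begin{proof}
The basis rows have $kr$ nonzero entries, and we aim to spend half a name on each. Recall that $N/k\le r$. Let $Y_0$ consist of one basis from each cluster, so $|Y_0|\le400r$.

\emph{Choosing the basis.} We use two facts about the convex hull of the independent sets of a matroid.
\begin{itemize}
\item The largest coordinate sum of a point $\theta\le w$ in it, for $w\ge0$, is $\min_G\bigl(\rk(G)+w(V\setminus G)\bigr)$ \cite{Edmonds}.
\item Each point $\theta$ in it is the vector of marginals of a random independent set that contains any two distinct elements $u,v$ with probability at most $\theta_u\theta_v$ \cite{CVZ}.
\end{itemize}
Take $w\equiv7/k$. By Lemma~\ref{lem:rank}(i), we get a random independent set $S_0$ with
\[
\E\,k|S_0|\ge2N-N/k,\qquad \E\,e(S_0,Y_0)\le7|Y_0|,\qquad \E\,e(S_0,S_0)\le49N/k .
\]
So we can fix $S_0$ such that $Y=Y_0\cup S_0$ satisfies
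\begin{equation}\label{eq:surplus}
e(S_0,V\setminus Y)-e(S_0,Y)\ge2N-O(r).
\end{equation}
Note that $|Y|=O(r)$.

Contract $S_0$ and apply Lemma~\ref{lem:decomp} to $Y\setminus S_0$ with $\ell=4k^{2k+2}$. This gives $U,E,X$ and cells of bounded size. Extend $S_0$ to a basis $S=S(H)$, using first $U$, then $E$, then the cells, and then $X$. Let $R$ be the union of the clusters that meet $(U\setminus S)\cup E\cup X$. Then $k|R|\le r$.

Expand each row $a_w$ in the basis $S$. Let $a_w^0$ be the part of the expansion on $S\cap(S_0\cup U\cup E)$, and $a_w^Z$ the part on $S\cap Z$, for a cell $Z$. By Lemma~\ref{lem:decomp}(c), we have $a_b=a_b^0+a_b^Z$ for $b\in Z$. Hence for $w\notin R$,
\begin{equation}\label{eq:expand}
a_w=a_w^0+\sum_Za_w^Z,
\end{equation}
where only cells meeting the cluster of $w$ contribute.

\emph{Outline of the description.} As $A$ is symmetric, $A_{SS}$ is invertible and $A=A_{VS}A_{SS}^{-1}A_{SV}$. So it suffices to describe $\Gamma(u)\cap S$ for each team $u$. Once $A_{SS}$ is known, this set determines the expansion of $a_u$.

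The sets $S_0,Y,U,E,X$ are free. We describe the clusters with $N$ names, the cells with $|Y|$ names, the opponent sets of $R$ with $r$ names, and $A_{SS}$ with $\frac12e(S,S)$ names. Next we treat the teams of $Y\setminus S$, in increasing or in decreasing order. The teams outside $Y$ are then free, because each opponent of such a team is also an opponent of a team of $Y$ in its cluster.

Consider $u\in Y\setminus S$. Its opponents in $R$ are known. We name its opponents in $S_0$. These determine $\sum_{v\in\Gamma(u)\cap U}\kappa_v$ for every dependency $\kappa$ of $U$ modulo $S_0$. By Lemma~\ref{lem:decomp}(b), its opponents in $U$ then cost half a name each.

It remains to identify the cells $Z$ for which $\Gamma(u)\cap S\cap Z\ne\emptyset$; say that $u$ \emph{visits} these. The intersections themselves are free. Two cells are \emph{adjacent} if they meet a common cluster. This relation is known and has bounded degree. We distinguish three kinds of visited cells.

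\emph{Paired cells.} These are adjacent to another visited cell. We name one cell in each connected group, and the others are free. This costs at most half a name per cell.

\emph{Tied cells.} An unpaired cell $Z$ is tied if $a_b^0(u)\ne0$ for some $b\in Y\setminus X$ in a cluster meeting $Z$. Fix such a \emph{witness} $b$. Only boundedly many $b\in Y\setminus X$ have $a_b^0(u)\ne0$, since each is an opponent of $u$ or shares a cell with one.

We can compute $a_b^0(u)$ for every $b$ already described. So $Z$ is free if its witness lies in $S$, equals $u$, or was treated before $u$. Otherwise we name $Z$. For one of the two orders, at most half of all tied pairs $(u,Z)$ need a name.

\emph{Clean cells.} These are the other visited cells, and here we use the strengths. For $J\subseteq S$, let $y_J=A_{VS}A_{SS}^{-1}\mathbf1_J$. This is the vector in the row space that agrees with $\mathbf1_J$ on $S$. Put $V'=V\setminus(R\setminus S)$ and
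\[
z(J)=\sum_{w\in V'}y_J(w)s_w=\mathbf1_J^{\top}A_{SS}^{-1}(As)|_S-\sum_{w\in R\setminus S}y_J(w)s_w .
\]
The right side shows that $z$ is a known additive function.

Let $Z$ be clean and $J=\Gamma(u)\cap S\cap Z$. Then $y_J(w)=a_w^Z(u)$ for all $w$. Let $w\notin R$. If its cluster misses $Z$, then $y_J(w)=0$. If its cluster meets $Z$, then all other terms of \eqref{eq:expand} vanish at $u$, because $Z$ is neither paired nor tied. In that case $y_J(w)=a_w(u)$.

So on $V'$, the vector $y_J$ is the incidence vector of a set $P(J)\subseteq\Gamma(u)$, and $z(J)=s(P(J))$. We \emph{mark} every set $J$ that arises in this way for some $u$, and record $|P(J)|$. This is free, as cells are bounded, and we do it at the start of the description. Marked sets in distinct nonadjacent cells have disjoint sets $P(J)$.

Suppose $u$ visits $d$ clean cells. We name the $\lceil d/2\rceil$ with the largest $|P(J)|$. For the others, the sets $P(J)$ have total size at most $k/2$. Let $J^*$ be the union of their sets $J$. We have
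\[
z(\Gamma(u)\cap S)=s(\Gamma(u))-s(\Gamma(u)\cap R\setminus S),
\]
and $s(\Gamma(u))$ is within $\eps$ of every entry of $(As)|_S$. The rest of $\Gamma(u)\cap S$ has been described, so $z(J^*)$ is known up to $\eps$.

List all unions of marked sets, from distinct nonadjacent cells, with recorded sizes summing to at most $k/2$ and with $z$-value in this range. Different unions give different sets $\bigcup P(J)$, since $P(J)\cap S=J$. The strengths of these sets lie in an interval of length $2\eps$. By Lemma~\ref{lem:typical}(b) the list is bounded, so $J^*$ is free.

\emph{The total.} Rounding $d/2$ costs at most $|Y|$ names, and the entries in $U\setminus S$ cost at most $k|R|$. The number of names is therefore at most
\[
N+\tfrac12e(S,Y)+\tfrac12e(S_0,Y)+O(r).
\]
Since $e(S,Y)\le kr-e(S_0,V\setminus Y)$, inequality \eqref{eq:surplus} bounds this by $kr/2+O(r)$.
\end{proof}

The lemmas combine to a structure theorem.

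\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds whp, for all fixed $k\ge3$ and $\gamma\ge k/2+C$. In every draw with bandwidth at most $n^{-\gamma}$, each component has $2gk$ teams, for an integer $g\le k$ with
\[
\gamma\le\frac{gk}{2g-1}.
\]
If moreover $\gamma>2k/3$, each component is $K_{k,k}$.
\end{theorem}

\begin{proof}
If $\gamma>k$, there is no such draw by Observation~\ref{obs:trivial}. Otherwise put $\gamma_0=k/2+C\le k$ and $\eps=kn^{-\gamma_0}$. Assume the conclusions of Lemma~\ref{lem:typical} for $\gamma$ and $\gamma_0$, and of Lemma~\ref{lem:clusters} for $\gamma_0$. Consider a component with $N$ teams and rank $r$. Lemma~\ref{lem:rank} applies to it.

Suppose alternative (i) holds. Then $N\le(k/2+1)r$. By Lemma~\ref{lem:typical}(a), this forces $N>k^3$, so $r\ge k$. The component and its strengths form a critical pair.

We bound the probability that a fixed set $V$ carries a critical pair of rank $r$. For a fixed graph $H$ with $S=S(H)$, the map $s\mapsto((As)|_S,s|_{V\setminus S})$ has determinant $\det A_{SS}$, a nonzero integer. The vectors $s$ that form a critical pair with $H$ are mapped into a set of volume at most $k(2\eps)^{r-1}$ that depends only on $S$. Change variables, sum over $H$, and apply Lemma~\ref{lem:count} under the integral. The probability is at most
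\[
2^{O_k(N)}N^{kr/2+O(r)}(2\eps)^{r-1}.
\]
Sum over $N$ and $V$ using \eqref{eq:embed}. As $\gamma_0\le r$, the result is at most $2^{O_k(r)}n^{(O(1)-C)r}$. For large $C$, the sum over $r$ is $o(1)$.

So whp alternative (ii) holds for all components. Lemma~\ref{lem:typical}(a) then gives $2gk\ge\gamma r\ge\gamma(4g-2)$. If $\gamma>2k/3$, this forces $g=1$ and $r=2$. A connected graph of rank $2$ is complete bipartite, so the component is $K_{k,k}$.
\end{proof}

\begin{corollary}\label{cor:main}
Let the strengths be independent and uniform, fix $k\ge3$, and let $n\to\infty$ with $nk$ even. Whp:
\begin{enumerate}[(i)]
\item $\Bc>n^{-k/2-C}$, and $\Bc=n^{-k/2+O(1)}$ if $k\mid n$.
\item If $2k\nmid n$, then $B>n^{-k/2-C}$.
\item If $2k\mid n$, then $B=n^{-k+O(1)}$. If also $k$ exceeds an absolute constant, every minimum-bandwidth draw is a disjoint union of copies of $K_{k,k}$.
\end{enumerate}
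\end{corollary}

\begin{proof}
The components in Theorem~\ref{thm:lower} have at most $2k^2$ teams, and their sizes are multiples of $2k$. This gives the lower bounds in (i) and (ii). The other bounds are Theorem~\ref{thm:upper} and Observation~\ref{obs:trivial}. For the last statement, apply Theorem~\ref{thm:lower} with $\gamma=k-c_2$.
\end{proof}

\section{Conclusion and implications for organizers}\label{sec:conclusion}

In the model studied here, with $k$ large and $2k\mid n$, the fairest draws are forced to be disconnected. No choice among optimal solutions avoids this. An organizer who wants one connected competition must therefore impose it as a constraint, and loses about half of the exponent of the bandwidth. Requiring logarithmic diameter as well changes the exponent by at most a further constant. Connected draws remain very fair in absolute terms.

Several cases stay open. We expect the exponent for connected draws to be exactly $k/2$ when $k\ge4$ is even and $k\mid n$, but we have proved this only up to an additive constant. Removing that constant is needed to reach the values of $k$ used in practice. When $k\nmid n$ we have only a lower bound. We have not treated pots or associations, and our constructions do not give a polynomial-time algorithm.

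\end{document}
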